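# A nearly optimal averaged-resolvent algorithm for high-dimensional convex–concave saddle-point problems with a Gaussian coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies saddle-point problems whose objective is the sum of an arbitrary closed convex–concave function Φ and a bilinear term ⟨Ax, y⟩, where the n × n matrix A has independent N(0, 1/n) entries. The feasible sets are arbitrary convex subsets of the unit ball, the first of which has distance at least β from the origin. For ε ≤ β² and n ≥ Cε⁻¹⁰, we give a method which, with high probability, finds an ε-saddle-point in O(β^(−4/3) ε^(−1/3) log^(3/2)(8/ε)) iterations. The known worst-case bound is of order 1/ε. An iteration uses one product with each of A and Aᵀ and four exact resolvents of Φ. Five scalar parameters, which depend on Φ but not on A, are taken as precomputed. No smoothness, separability or strong convexity is assumed. For β below an absolute constant, we show that the number of products is optimal over this class up to the logarithmic factor. The main tool is a rigidity inequality for firmly nonexpansive maps.

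**Keywords:** saddle-point problem; average-case complexity; maximal monotone operator; resolvent; transportation formula; approximate message passing

**Mathematics Subject Classification:** 90C25; 90C47; 90C60; 47H05

## 1. Introduction

Let $X,Y\subset\mathbb R^n$ be nonempty convex sets, let $\Phi$ be a real-valued convex–concave function on $Z:=X\times Y$, and let $A$ be an $n\times n$ matrix. We consider the problem

$$\min_{x\in X}\max_{y\in Y}\ \Psi(x,y):=\Phi(x,y)+\langle Ax,y\rangle. \tag{1}$$

A pair $(x,y)\in Z$ is an *$\varepsilon$-saddle-point* if

$$\operatorname{gap}(x,y):=\sup_{(x',y')\in Z}\{\Psi(x,y')-\Psi(x',y)\}\le\varepsilon .$$

The matrix is accessed through *queries*, each of which returns $(Au,A^Tu')$ for chosen vectors $u,u'$.

Kolossoski and Monteiro [14] showed that the complexity of Nesterov's smoothing scheme [19] can be attained without bilinear structure. The coupling between $x$ and $y$ contributes a term of order $1/\varepsilon$ to their bound. In the worst case, deterministic methods need this many queries even when $\Phi$ is linear and the sets are balls [17,20]. The experiments in [14,19], however, use random matrices. This suggests an intermediate question: how hard can (1) be if $A$ is random while $\Phi$, $X$ and $Y$ are chosen by an adversary?

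We answer this question in high dimension under the following conditions.

- **(A.1)** For every $z=(x,y)\in Z$, the function $\Phi_z(x',y'):=\Phi(x',y)-\Phi(x,y')$, extended by $+\infty$ outside $Z$, is closed and convex.
- **(A.2)** $X$ and $Y$ lie in the Euclidean unit ball, and $\|x\|\ge\beta>0$ for every $x\in X$.
- **(A.3)** The entries of $A$ are independent $N(0,1/n)$ variables, and $\Phi,X,Y$ do not depend on $A$.

Condition A.1 is condition C.2 of [14]. The distance condition in A.2 can always be arranged when the coupling is $\langle Ax-b,y\rangle$ with $b$ also Gaussian (Corollary 4.5).

Our main result, Theorem 4.4, states that if $\varepsilon\le\beta^2$ and $n\ge C\varepsilon^{-10}$, then every such problem is solved with high probability in

$$O\big(\beta^{-4/3}\varepsilon^{-1/3}\log^{3/2}(8/\varepsilon)\big) \tag{2}$$

iterations. Each iteration makes one query and evaluates four resolvents of $\Phi$. The method uses five scalars determined by $\Phi,X,Y,\varepsilon$, and the work of finding them is not counted. For fixed $\beta$, a budget of $k$ iterations thus gives a gap of order $k^{-3}$, up to logarithms, instead of $k^{-1}$.

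Theorem 5.1 shows that, for small $\beta$, every randomized method needs $\Omega(\beta^{-4/3}\varepsilon^{-1/3})$ queries on one explicit problem of the class. For $\beta^2=\varepsilon$ this is $\Omega(1/\varepsilon)$, so the distance condition cannot be dropped.

The idea is to replace the resolvent of $\Phi$ by an average of copies shifted by random vectors of relative size $\theta$. A message passing iteration built on this average contracts at some rate $D$. By the transportation formula, the averaging adds only $O(\theta^2D)$ to the gap. The difficulty is to bound $D$ from below for an arbitrary $\Phi$. We show that A.2 forces the reflected resolvent to be far from an isometry at unit scale. A rigidity inequality transfers this fact to scale $\theta$ and gives $D\gtrsim\beta^2\theta$, up to a logarithm. Setting $\theta^2D\approx\varepsilon$ yields (2).

Section 2 collects facts about resolvents and Gaussian matrices. Section 3 proves the rigidity inequality. Section 4 has three subsections: the first constructs the averaged resolvent and states the bound on $D$, the second analyses the method, and the third proves that bound. Section 5 proves the lower bound, and Section 6 discusses the scope of the results. The Appendix proves two standard probabilistic lemmas.

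### 1.1 Previous related works

The $O(1/\varepsilon)$ bound goes back to Nemirovski [18] and Nesterov [19]. For bilinear simplex–simplex and ball–simplex games, Karmarkar, O'Carroll and Sidford [12] obtained $\tilde O(\varepsilon^{-2/3})$ queries in the worst case, which nearly matches the lower bounds in [15,22].

Average-case rates for unconstrained bilinear games are derived in [9] by spectral methods. High-probability and smoothed bounds for linear programs and matrix games appear in [1,23]. They are logarithmic in $1/\varepsilon$ but polynomial in the dimension.

Our iteration is a form of approximate message passing [10]. We borrow Gaussian conditioning from [3,6], the calibration of such an iteration to a convex problem from [4], and orthogonalization from [16]. Non-separable nonlinearities are treated in [5]. Our lower bound tracks the unexplored part of a solution, in the spirit of the estimation lower bounds in [8,16]. These works do not give a rate for the gap that is uniform over convex–concave functions.

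Resolvent averages are studied in [2]. The transportation formula is due to [7]. It is applied in [14] to ergodic averages, whereas we apply it within each iteration. The inequality of Section 3 uses the classical identity behind Korn's inequality. It is related in spirit to geometric rigidity [11] and to Fourier tail bounds for Boolean-valued functions of Gaussian variables [13].

## 2. Background material

This section has two subsections. The first concerns saddle operators and the second concerns Gaussian matrices.

### 2.1 Basic notation, definitions and results

Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $C,c$ and the notation $O(\cdot)$ refer to positive absolute constants. For a random vector $f$, we set $\operatorname{Var}f:=\mathbb E\|f-\mathbb Ef\|^2$. Jacobians of Lipschitz maps, which exist almost everywhere, are denoted by $\nabla$.

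We write $z=(z_1,z_2)=(x,y)$, and $i':=3-i$ for $i\in\{1,2\}$. We also set $B_1:=-A^T$ and $B_2:=A$.

Under A.1, the operator $M(z):=\partial\Phi_z(z)$, which is empty outside $Z$, is maximal monotone [14, Proposition 2.4]. Let $\Lambda:=\operatorname{diag}(\lambda_1I,\lambda_2I)$ with $\lambda_1,\lambda_2>0$. Define the *resolvent of $\Phi$* and its scaled version by

$$J:=(M+\Lambda)^{-1},\qquad T(h):=\Lambda^{1/2}J(\Lambda^{1/2}h).$$

By Minty's theorem, $T$ is defined on all of $\mathbb R^{2n}$ and is *firmly nonexpansive*, that is, $2T-I$ is nonexpansive. The identity $J_{\Lambda'}(\xi)=J_\Lambda(\xi+(\Lambda-\Lambda')J_{\Lambda'}(\xi))$ shows that $J$ is jointly continuous in $(\xi,\Lambda)$.

**Lemma 2.1.** *Almost everywhere, the matrix $H=\nabla T$, with $n\times n$ blocks $H_{ji}$, satisfies $\|2H-I\|\le1$ and $H_{12}=-H_{21}^T$. Every average $H$ of such matrices satisfies*

$$\|H_{12}\|_F=\|H_{21}\|_F,\qquad \|H_{ii}\|_F^2+\|H_{12}\|_F^2\le\operatorname{tr}H_{ii}\le n\quad(i=1,2). \tag{3}$$

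*Proof.* The point $J(\xi)$ is a saddle-point of

$$\Phi(x,y)+\tfrac{\lambda_1}2\|x\|^2-\tfrac{\lambda_2}2\|y\|^2-\langle\xi_1,x\rangle+\langle\xi_2,y\rangle .$$

Let $\varphi(\xi)$ be the saddle value. Evaluating the functions for $\xi$ and $\xi'$ at $(J_1(\xi),J_2(\xi'))$ gives

$$\varphi(\xi')-\varphi(\xi)\le-\langle\xi_1'-\xi_1,J_1(\xi)\rangle+\langle\xi_2'-\xi_2,J_2(\xi')\rangle .$$

Exchanging $\xi$ and $\xi'$ shows that $\nabla\varphi=(-J_1,J_2)$. The symmetry of $\nabla^2\varphi$ then gives $H_{12}=-H_{21}^T$.

This identity and the bound $\|2H-I\|\le1$ are preserved by averaging. The bound is equivalent to $H^TH\preceq(H+H^T)/2$, and taking traces of the diagonal blocks gives (3). ∎

The next result is the transportation formula in the form we need.

**Lemma 2.2.** *Let $m^k\in M(z^k)$ for $k=1,\dots,4$, let $z$ and $m$ be the respective means, and let $\alpha:=\frac14\sum_k\langle z^k-z,m^k-m\rangle$. Then*

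$$\operatorname{gap}(z)\le\alpha+2\sum_{i=1}^2\|m_i-B_iz_{i'}\|.$$

*Proof.* Let $u\in Z$. The map $z\mapsto\Phi_z(u)$ is concave, so averaging the inequalities $\Phi_{z^k}(u)\ge\langle m^k,u-z^k\rangle$ gives $\Phi_z(u)\ge\langle m,u-z\rangle-\alpha$. Since $\sum_i\langle B_iz_{i'},z_i\rangle=0$, we obtain

$$\Psi(u_1,y)-\Psi(x,u_2)\ge\sum_i\langle m_i-B_iz_{i'},u_i-z_i\rangle-\alpha .$$

It remains to use $\|u_i-z_i\|\le2$. ∎

### 2.2 Adaptive queries to a Gaussian matrix

Let $\Gamma$ denote the law $N(0,I_n/n)$. We write *w.h.p.* for "with probability $1-O(n^{-2})$". We use Gaussian integration by parts, Hermite expansions, and the Gaussian Poincaré and concentration inequalities without further comment.

A *probing sequence* consists of $K\le n/6$ rounds. Let $\mathcal F_0$ be independent of $A$, and let $\mathcal F_t$ contain in addition everything observed or drawn in rounds $1,\dots,t$.

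In round $t$, for $i=1,2$, one chooses an $\mathcal F_{t-1}$-measurable unit vector $q_i^t$ orthogonal to $q_i^1,\dots,q_i^{t-1}$. Let $\Pi_i^t$ be the projector onto the span of $q_i^1,\dots,q_i^t$, with $\Pi_i^0=0$. One then makes a query, draws fresh independent vectors $\gamma_i^t\sim\Gamma$, and sets

$$g_1^t:=-(I-\Pi_1^t)A^Tq_2^t+\Pi_1^t\gamma_1^t,\qquad g_2^t:=(I-\Pi_2^{t-1})Aq_1^t+\Pi_2^{t-1}\gamma_2^t .$$

Let $Q_i$ and $G_i$ be the $n\times K$ matrices with columns $q_i^t$ and $g_i^t$, and put

$$\eta:=\sqrt{K\log n/n}.$$

The following two lemmas are proved in the Appendix.

**Lemma 2.3.** *Every probing sequence has the following properties.*

*(a) For each $t$, the vectors $g_i^r$ with $r\ge t$ and $i=1,2$ are independent, have law $\Gamma$, and are independent of $\mathcal F_{t-1}$.*

*(b) W.h.p., for $i=1,2$ and all $u$ in the range of $Q_{i'}$,*

$$\|B_iu-G_iQ_{i'}^Tu+Q_iG_{i'}^Tu\|\le C\sqrt K\,\eta\,\|u\|.$$

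**Lemma 2.4.** *Let $G$ have at most $6K$ independent columns with law $\Gamma$, and let $f,f'$ be fixed $L$-Lipschitz maps from $(\mathbb R^n)^8$ to a Euclidean space. Write $f_b:=f(Gb_1,\dots,Gb_8)$. W.h.p., $\|G\|\le3$ and, for all $b_1,\dots,b_8$ in the unit ball,*

$$\big|\,\|f_b\|-(\mathbb E\|f_b\|^2)^{1/2}\big|\le CL\eta .$$

*If the root mean square norms of $f_b$ and $f_b'$ are at most $L'$, where $L'\ge L\eta$, then also $|\langle f_b,f_b'\rangle-\mathbb E\langle f_b,f_b'\rangle|\le CLL'\eta$.*

## 3. A rigidity inequality for firmly nonexpansive maps

This section shows that a nonexpansive self-map of $\mathbb R^N$ which nearly preserves Gaussian increments at a small scale also does so at a large scale. Up to a logarithm, the loss is only linear in the ratio of the scales.

For a tensor $S=(S_{ijk})$, let $\|S\|_\star$ be the largest Frobenius norm of a matrix obtained by contracting any one index of $S$ with a unit vector. This norm is invariant under permutations of the indices. It does not increase when a matrix of norm at most one is applied to an index.

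**Lemma 3.1.** *Let $R:\mathbb R^N\to\mathbb R^N$ be nonexpansive and let $\gamma\sim N(0,I)$. Put $U:=\mathbb E\nabla R(\gamma)$ and $W_{ijk}:=\mathbb E[\partial_jR_i(\gamma)\gamma_k]$. If $\|S\|_\star\le1$ and $\tau\ge1$, then*

$$\langle W,S\rangle\le3\big(\tau\operatorname{tr}(I-U^TU)+Ne^{-\tau^2/2}\big).$$

*Proof.* We may apply the same orthogonal matrix to $R$ and to the first index of $S$. By the polar decomposition, we can therefore assume that $U$ is symmetric and $0\preceq U\preceq I$. The matrix $E:=I-\frac12(\nabla R(\gamma)+\nabla R(\gamma)^T)$ then satisfies

$$0\preceq E\preceq2I,\qquad\mathbb E\operatorname{tr}E=\operatorname{tr}(I-U)\le\operatorname{tr}(I-U^TU).$$

Integration by parts shows that $W_{ijk}=W_{ikj}$. Hence the tensor $L_{ijk}:=\mathbb E[E_{ij}\gamma_k]=-\frac12(W_{ijk}+W_{jik})$ satisfies

$$W_{ijk}=L_{jki}-L_{ijk}-L_{ikj}.$$

Thus $\langle W,S\rangle$ is a sum of three terms $\langle L,S'\rangle$ with $\|S'\|_\star\le1$. Since $L$ is symmetric in its first two indices, we may symmetrize $S'$ in them.

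The symmetric matrices $S_k:=(S'_{ijk})_{ij}$ then satisfy $\sum_kS_k^2\preceq I$. With $V:=\sum_k\gamma_kS_k$, we have

$$\langle L,S'\rangle=\mathbb E\operatorname{tr}(EV)\le\tau\,\mathbb E\operatorname{tr}E+2\,\mathbb E\operatorname{tr}(V-\tau I)_+ .$$

By [21, Lemmas 3.4 and 4.3],

$$\mathbb E\operatorname{tr}e^{\tau V}\le\operatorname{tr}\exp\Big(\tfrac{\tau^2}2\sum_kS_k^2\Big)\le Ne^{\tau^2/2}.$$

Since $2(r-\tau)_+\le e^{\tau(r-\tau)}$ for every real $r$, it follows that $2\,\mathbb E\operatorname{tr}(V-\tau I)_+\le Ne^{-\tau^2/2}$. ∎

**Theorem 3.2.** *Let $T:\mathbb R^N\to\mathbb R^N$ be firmly nonexpansive. For $\delta>0$, let $\bar T(h):=\mathbb E\,T(h+\delta\gamma)$ with $\gamma\sim N(0,I)$. Let $h\sim N(h_0,\Sigma)$, where $\Sigma\preceq vI$ and $v>0$, and define*

$$\Delta_0:=\mathbb E\big[\operatorname{tr}\nabla\bar T(h)-\|\nabla\bar T(h)\|_F^2\big].$$

*Then, for every $\tau\ge1$,*

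$$\mathbb E\langle\bar T(h),h-h_0\rangle-\operatorname{Var}\bar T(h)\le v\Delta_0+\frac{3v^{3/2}}\delta\Big(\tau\Delta_0+\frac N4e^{-\tau^2/2}\Big). \tag{4}$$

*Proof.* By scaling, assume that $v=1$. Put $R:=2T-I$ and $\bar R:=2\bar T-I$. Write $h=h_0+\Sigma^{1/2}u$ with $u\sim N(0,I)$, and let $f(u):=\bar R(h)$. The map $f$ is nonexpansive and has bounded second derivatives. The left side of (4) equals $(\operatorname{tr}\Sigma-\operatorname{Var}f)/4$.

With $U:=\nabla\bar R(h)$, we have $\mathbb E\operatorname{tr}(I-U^TU)=4\Delta_0$. Therefore

$$\operatorname{tr}\Sigma-\mathbb E\|\nabla f\|_F^2=\mathbb E\operatorname{tr}[\Sigma(I-U^TU)]\le4\Delta_0. \tag{5}$$

Let $f_k$ be the Hermite component of $f$ of degree $k$. For $0<\rho<1$, define

$$S^\rho(u):=\mathbb E_{u'}\nabla^2f\big(\rho u+\sqrt{1-\rho^2}\,u'\big),$$

where $u'$ is an independent copy of $u$. Mehler's formula gives $\mathbb E\langle\nabla^2f,S^\rho\rangle=\sum_kk(k-1)\rho^{k-2}\mathbb E\|f_k\|^2$. Hence

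$$\mathbb E\|\nabla f\|_F^2-\operatorname{Var}f=\sum_{k\ge1}(k-1)\mathbb E\|f_k\|^2=\int_0^1\rho\,\mathbb E\langle\nabla^2f,S^\rho\rangle\,d\rho. \tag{6}$$

Integration by parts gives

$$\sqrt{1-\rho^2}\,S^\rho_{ijk}=\mathbb E_{u'}\big[\partial_jf_i\big(\rho u+\sqrt{1-\rho^2}\,u'\big)u_k'\big].$$

Contract the index $i$ or $j$ with a unit vector. By Bessel's inequality and $\|\nabla f\|\le1$, the resulting matrix has Frobenius norm at most one. Since $S^\rho$ is symmetric in $j,k$, we conclude that $\|S^\rho(u)\|_\star\le(1-\rho^2)^{-1/2}$.

Now fix $u$ and apply Lemma 3.1 to $\gamma\mapsto R(h+\delta\gamma)/\delta$. Its mean Jacobian is $U$, and its tensor $W$ is $\delta\nabla^2\bar R(h)$. Moving the two factors $\Sigma^{1/2}$ from $\nabla^2f$ onto $S^\rho$, we obtain

$$\langle\nabla^2f(u),S^\rho(u)\rangle\le\frac{3\big(\tau\operatorname{tr}(I-U^TU)+Ne^{-\tau^2/2}\big)}{\delta\sqrt{1-\rho^2}}.$$

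As $\int_0^1\rho(1-\rho^2)^{-1/2}d\rho=1$, the quantity (6) is at most $3(4\tau\Delta_0+Ne^{-\tau^2/2})/\delta$. Adding (5) and dividing by four proves (4). ∎

Two remarks are in order. First, the power of $\delta$ cannot be improved. For the projection onto the orthant and $h\sim N(0,I)$, the left side of (4) is of order $N$ while $\Delta_0$ is of order $\delta N$. Second, it matters that the domain and range of $R$ have the same dimension. The curve $h\mapsto(\cos h,\sin h)$ loses a constant fraction of length at unit scale, but only a fraction of order $\delta^2$ at scale $\delta$.

## 4. The averaged-resolvent method

This section presents the method and establishes (2). Throughout, A.1–A.3 hold and $0<\varepsilon\le\beta^2$. We set

$$\mu:=\varepsilon/8,\qquad\ell:=\log(1/\mu),\qquad D_0:=\frac{(\mu\beta^4)^{1/3}}{16\sqrt\ell}.$$

### 4.1 Averaged resolvents and their calibration

The method depends on five parameters,

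$$s_1\in[\beta,1],\quad s_2\in[0,1],\quad\lambda_1,\lambda_2\in[\mu,\mu+1/\mu],\quad\delta\in[\mu^{1/2},\mu^{-1/2}]. \tag{7}$$

Let $\omega^1,\omega^2\sim N(0,I_{2n}/n)$ be independent, and put $\omega^3:=-\omega^1$ and $\omega^4:=-\omega^2$. For $\xi\in\mathbb R^{2n}$, let

$$h:=\Lambda^{-1/2}\xi,\qquad T^k:=T(h+\delta\omega^k),\qquad\tilde T:=\frac14\sum_{k=1}^4T^k.$$

Define the *averaged resolvent* and its *transportation error* by

$$F(\xi):=\Lambda^{-1/2}\tilde T,\qquad\alpha(\xi):=\frac14\sum_{k=1}^4\langle T^k-\tilde T,\ \delta\omega^k-T^k+\tilde T\rangle. \tag{8}$$

The point $z=F(\xi)$ is the mean of the points $z^k:=J(\xi+\delta\Lambda^{1/2}\omega^k)$, so it lies in $Z$. We have $\xi+\delta\Lambda^{1/2}\omega^k-\Lambda z^k\in M(z^k)$, and the shifts sum to zero. Lemma 2.2 therefore gives

$$\operatorname{gap}(z)\le\alpha(\xi)+2\sum_i\|\xi_i-\lambda_iz_i-B_iz_{i'}\|. \tag{9}$$

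In this subsection and in Section 4.3, expectations are taken over the shifts and over $\xi=(s_2g_1,s_1g_2)$, where $g_1,g_2\sim\Gamma$ are independent of each other and of the shifts. Let $H:=\nabla_h\tilde T$ and $\bar T(h):=\mathbb E_{\omega^1}T(h+\delta\omega^1)$, and define

$$\chi_i:=\frac{\mathbb E\operatorname{tr}H_{ii}}{n\lambda_i}\in[0,1/\lambda_i],\qquad\Delta:=\frac1n\mathbb E\big[\operatorname{tr}\nabla\bar T(h)-\|\nabla\bar T(h)\|_F^2\big].$$

**Lemma 4.1.** *For all parameters in (7),*

$$\mathbb E\alpha\le\delta^2\Delta\le\delta^2/2,\qquad0\le\Delta\le\frac2n\mathbb E\big[\operatorname{tr}H-\|H\|_F^2\big].$$

*Proof.* The vector $\tilde T$ is even in each of $\omega^1,\omega^2$. Hence

$$\mathbb E\big[(T^k-\tilde T)(\omega^k)^T\mid h\big]=\frac\delta n\nabla\bar T(h).$$

Taking the trace and using Bessel's inequality, respectively, we get

$$\mathbb E\langle T^k-\tilde T,\delta\omega^k\rangle=\frac{\delta^2}n\mathbb E\operatorname{tr}\nabla\bar T,\qquad\mathbb E\|T^k-\tilde T\|^2\ge\frac{\delta^2}n\mathbb E\|\nabla\bar T\|_F^2 .$$

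Thus $\mathbb E\alpha\le\delta^2\Delta$. Also, $4n\Delta=2n-\mathbb E\|2\nabla\bar T-I\|_F^2\in[0,2n]$.

Given $h$, the matrix $H$ is the mean of two independent matrices, one depending on $\omega^1$ and the other on $\omega^2$. Each has mean $\nabla\bar T(h)$ and satisfies (3). Therefore

$$\mathbb E\|H\|_F^2\le\tfrac12\mathbb E\operatorname{tr}H+\tfrac12\mathbb E\|\nabla\bar T\|_F^2,$$

which is the last claim. ∎

We call the parameters *calibrated* if

$$s_i^2=\mathbb E\|F_i\|^2,\qquad\lambda_i=\mu+\chi_{i'}\quad(i=1,2),\qquad\mathbb E\alpha\le\mu, \tag{10}$$

with equality in the last relation unless $\delta=\mu^{-1/2}$. These conditions do not involve $A$.

**Lemma 4.2.** *Calibrated parameters exist.*

*Proof.* Map $s_i$ to $(\mathbb E\|F_i\|^2)^{1/2}$, map $\lambda_i$ to $\mu+\chi_{i'}$, and map $\delta$ to the projection of $\delta+\mu-\mathbb E\alpha$ onto its interval. This sends the box (7) into itself. The map is continuous by dominated convergence and the identity $\chi_i=\mathbb E\langle T_i^1,\omega_i^1\rangle/(\delta\lambda_i)$.

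Brouwer's theorem gives a fixed point. It cannot have $\delta=\mu^{1/2}$, because then $\mathbb E\alpha\le\mu/2$ by Lemma 4.1. It is therefore calibrated. ∎

Fix calibrated parameters and define

$$\phi:=\lambda_1\lambda_2,\qquad P_{ji}:=\frac{\mathbb E\|H_{ji}\|_F^2}{n\phi},\qquad D_i:=1-P_{1i}-P_{2i},\qquad D:=D_1+D_2 .$$

By (10),

$$\tfrac1n\mathbb E\operatorname{tr}H_{ii}=\lambda_i\chi_i=\phi-\mu\lambda_i. \tag{11}$$

Together with (3), this gives $P_{12}=P_{21}$ and $0<D_i\le1$. The following key estimate is proved in Section 4.3.

**Proposition 4.3.** *Calibrated parameters satisfy $D\ge D_0$.*

### 4.2 The method and its complexity

The method generates a probing sequence as in Section 2.2.

**Averaged-resolvent method**

(0) Let calibrated parameters and $K\ge3$ be given. Draw $\omega^1,\omega^2$. Perform round 1 with any unit vectors $q_1^1,q_2^1$. Set $a_i^1:=(s_{i'},0,\dots,0)\in\mathbb R^K$ for $i=1,2$, and $t=1$.

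(1) Compute $z^t:=F(G_1a_1^t,G_2a_2^t)$.

(2) By Gram–Schmidt, choose $q_i^{t+1}$ so that $z_i^t\in\operatorname{span}\{q_i^1,\dots,q_i^{t+1}\}$ for $i=1,2$. Perform round $t+1$.

(3) For $i=1,2$, let $a_{i'}^{t+1}$ be $Q_i^Tz_i^t$ rescaled to length $s_i$. If $z_i^t=0$, take $a_{i'}^{t+1}:=a_{i'}^1$.

(4) If $t=K-1$, output $z^t$. Otherwise increase $t$ by one and return to step 1.

**end**

We make three remarks. First, only the first $t$ entries of $a_i^t$ can be nonzero, so every step uses columns that are already known. Second, an iteration costs one query, four evaluations of $J$ and $O(nK)$ further operations. If $\Phi(x,y)=f_1(x)-f_2(y)$, then $J$ consists of the two usual proximal maps. Third, the right side of (9) is computable, so the output comes with a certificate that is valid for every matrix $A$.

**Theorem 4.4.** *There are absolute constants $C_1,C_2$ with the following property. Assume A.1–A.3, $0<\varepsilon\le\beta^2$ and $n\ge C_2\varepsilon^{-10}$. Run the method with calibrated parameters and*

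$$K=\lceil C_1\ell/D_0\rceil=O\big(\beta^{-4/3}\varepsilon^{-1/3}\log^{3/2}(8/\varepsilon)\big).$$

*Then the output is an $\varepsilon$-saddle-point of (1) with probability at least $1-1/n$.*

*Proof.* Since $\beta^2\ge\mu$, we have $D_0\ge\mu/(16\sqrt\ell)$ and $K\le C\ell^{3/2}/\mu$. For large $C_2$, it follows that $K\le n/6$ and $\eta\le\mu$.

*Uniform estimates.* Let $\mathcal S$ be the set of pairs $a=(a_1,a_2)\in\mathbb R^K\times\mathbb R^K$ with $\|a_i\|=s_{i'}$. Write $F(a)$ and $\alpha(a)$ for the values of (8) at $(G_1a_1,G_2a_2)$. By Lemma 2.3(a), for fixed $a\in\mathcal S$ this argument has the law used in the calibration. Integration by parts gives $\mathbb E\,G_j^TF_j(a)=\chi_ja_j$.

For fixed $a,b\in\mathcal S$, we also have

$$\mathbb E\|F_j(a)-F_j(b)\|^2\le\sum_i\frac{\|a_i-b_i\|^2}n\,\mathbb E\Big\|\frac{\partial F_j}{\partial\xi_i}\Big\|_F^2=\lambda_{j'}\sum_iP_{ji}\frac{\|a_i-b_i\|^2}{\lambda_i}.$$

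Indeed, let $\rho_i$ be the cosine of the angle between $a_i$ and $b_i$, omitting a block with $s_{i'}=0$. On a Hermite component of degrees $k_1,k_2$ in the two blocks, the inequality reduces to $1-\rho_1^{k_1}\rho_2^{k_2}\le k_1(1-\rho_1)+k_2(1-\rho_2)$.

The map $F$ is bounded and $(C/\mu)$-Lipschitz in $(\xi,\omega^1,\omega^2)$. The vectors in the inner products in (8) have Lipschitz constants and root mean square norms at most $C\mu^{-1/2}$. Apply Lemma 2.4 to the matrix formed by $G_1$, $G_2$ and the four blocks of $\omega^1,\omega^2$. With $\eta_1:=C\eta/\mu$, w.h.p. we have $\|G_j\|\le3$ and, for all $a,b\in\mathcal S$,

$$\big|\|F_j(a)\|-s_j\big|\le\eta_1,\qquad\|G_j^TF_j(a)-\chi_ja_j\|\le\eta_1,\qquad\alpha(a)\le\mu+\eta_1, \tag{12}$$

$$\|F_j(a)-F_j(b)\|\le\Big(\lambda_{j'}\sum_iP_{ji}\frac{\|a_i-b_i\|^2}{\lambda_i}\Big)^{1/2}+\eta_1. \tag{13}$$

Assume these events and that of Lemma 2.3(b). Since the estimates are uniform, they apply to the random pairs $a^t$. In particular, step 3 gives

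$$\|a_{j'}^{t+1}-Q_j^Tz_j^t\|\le\eta_1. \tag{14}$$

*Contraction.* Put $d_i^t:=\|a_i^{t+1}-a_i^t\|/\sqrt{\lambda_i}$. By (13) and (14), for $t\ge2$,

$$d_{j'}^t\le\Big(\sum_iP_{ji}(d_i^{t-1})^2\Big)^{1/2}+\frac{3\eta_1}{\sqrt\mu}. \tag{15}$$

Choose $r\in\{1,2\}$ with $D_r\ge D/2$, and let $p:=1-P_{12}=P_{ii}+D_i$. Define weights $c_r:=1$ and $c_{r'}:=1+D_r/(2p)\le3/2$. For both $i=r$ and $i=r'$,

$$\sum_jc_{j'}P_{ji}=c_{i'}(p-D_i)+c_i(1-p)\le c_i-D_r/2\le(1-D/6)\,c_i .$$

Let $V_t:=(\sum_ic_i(d_i^t)^2)^{1/2}$. Then (15) and the triangle inequality give $V_t\le(1-D/12)V_{t-1}+6\eta_1/\sqrt\mu$. Since $V_1\le4/\sqrt\mu$,

$$V_{K-1}\le C\mu^{-1/2}\big(e^{-(K-2)D/12}+\eta_1/D\big). \tag{16}$$

*The gap.* Write $z=z^{K-1}$, $a=a^{K-1}$ and $a^+=a^K$. Lemma 2.3(b), (12) and (14) give

$$B_iz_{i'}=G_ia_i^+-\chi_{i'}Q_ia_{i'}+O(\eta_1),\qquad z_i=Q_ia_{i'}^++O(\eta_1).$$

Since $\lambda_i=\mu+\chi_{i'}$ and $\chi_{i'}\le1/\mu$, it follows that

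$$B_iz_{i'}-(G_ia_i-\lambda_iz_i)=\mu z_i+G_i(a_i^+-a_i)+\chi_{i'}Q_i(a_{i'}^+-a_{i'})+O(\eta_1/\mu).$$

The second and third terms on the right have norm $O(\mu^{-1/2}V_{K-1})$, because $\mu\le\lambda_j\le2/\mu$ and $\chi_j\le1/\lambda_j$. Now (9), (12), (16) and Proposition 4.3 yield

$$\operatorname{gap}(z)\le5\mu+\frac C\mu e^{-(K-2)D_0/12}+\frac{C\eta}{\mu^2D_0}.$$

The second term is at most $\mu$ if $C_1$ is large. The third is at most $C\ell^{5/4}\mu^{-7/2}\sqrt{\log n/n}$, which is at most $\mu$ if $C_2$ is then chosen large. Hence $\operatorname{gap}(z)\le7\mu<\varepsilon$. The failure probability is $O(n^{-2})\le1/n$. ∎

For an affine coupling, no distance condition is needed.

**Corollary 4.5.** *Let $X\subset\mathbb R^{n_1}$ and $Y\subset\mathbb R^{n_2}$ be nonempty convex subsets of the unit balls, and let $\Phi$ satisfy A.1. Put $n:=\max\{n_1+1,n_2\}$. Let $[A,b]$ have independent $N(0,1/n)$ entries, with $\Phi,X,Y$ fixed in advance. If $0<\varepsilon\le\sigma/2$ and $n\ge C(\sigma/\varepsilon)^{10}$, then an $\varepsilon$-saddle-point of*

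$$\Phi(x,y)+\sigma\langle Ax-b,y\rangle$$

*is found, with probability at least $1-1/n$, in $O\big((\sigma/\varepsilon)^{1/3}\log^{3/2}(\sigma/\varepsilon)\big)$ iterations of the calibrated method.*

*Proof.* Embed the sets in $\mathbb R^n$ by $x\mapsto(x,-1,0,\dots,0)/\sqrt2$ and $y\mapsto(y,0,\dots,0)$. Complete $[A,b]$ to a square matrix with independently sampled entries, and divide the objective by $\sqrt2\sigma$. Theorem 4.4 applies with $\beta=1/\sqrt2$. ∎

For example, the corollary covers the minimization of $f(x)+g(Ax-b)$ for every proper closed convex $f$ with domain in the unit ball and every convex 1-Lipschitz $g$.

### 4.3 Proof of Proposition 4.3

Put $\Xi:=\mu(\lambda_1+\lambda_2)\ge2\mu^2$. By (11), we have $\frac1n\mathbb E[\operatorname{tr}H-\|H\|_F^2]=\phi D-\Xi$. Lemma 4.1 therefore gives

$$\Delta\le2(\phi D-\Xi). \tag{17}$$

The block $h_i$ has covariance $(v_i/n)I$, where $v_i:=s_{i'}^2/\lambda_i$. Let $v:=v_2>0$ and $v':=\min\{v_1,v\}$. Split $h=h_0+h'$ into independent centred Gaussian vectors such that the two blocks of $h'$ have covariances $(v'/n)I$ and $(v/n)I$. Integration by parts and (11) give

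$$\mathbb E\langle\bar T(h),h'\rangle\ge(v'+v)\phi-v\,\Xi. \tag{18}$$

The mean of $F_1$ lies in the closure of $X$, so its norm is at least $\beta$. Since $\lambda_1s_1^2=\phi v$ and $s_1\le1$, Jensen's inequality gives

$$\mathbb E\operatorname{Var}(\bar T_1\mid h_0)\le\lambda_1\operatorname{Var}F_1\le\lambda_1(s_1^2-\beta^2)\le(1-\beta^2)\phi v. \tag{19}$$

We also have

$$\mathbb E\operatorname{Var}(\bar T_2\mid h_0)\le\phi v'. \tag{20}$$

If $v'=v_1$, this follows from $\mathbb E\|\bar T_2\|^2\le\lambda_2s_2^2=\phi v_1$. If $v'=v$, the Poincaré inequality, (3) and (11) bound the left side by $(v/n)\mathbb E\|\nabla\bar T_2\|_F^2\le\phi v$.

Apply Theorem 3.2 conditionally on $h_0$, with $N=2n$, variance bound $v/n$, smoothing scale $\delta/\sqrt n$ and $\tau=2\sqrt\ell$. Average over $h_0$, use (18)–(20), and divide by $v$. The result is

$$\beta^2\phi-\Xi\le\Delta+\frac{3\sqrt v}\delta\Big(\tau\Delta+\frac{\mu^2}2\Big).$$

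Let $\theta:=\min\{1,\delta/\sqrt v\}$. Since $\mu^2/2\le\Xi/4$, this inequality and (17) give $\theta\beta^2\phi\le\tau(4\Delta+2\Xi)\le8\tau\phi D$. That is,

$$\theta\beta^2\le16\sqrt\ell\,D. \tag{21}$$

If $\theta=1$, then (21) and $\mu\le\beta^2$ give $D\ge D_0$.

If $\theta<1$, then $\delta<\sqrt v\le\mu^{-1/2}$, so $\mathbb E\alpha=\mu$ by calibration. Moreover,

$$\phi v=(\chi_2+\mu)s_1^2=\mathbb E\langle F_2,\xi_2\rangle+\mu s_1^2\le2 .$$

Lemma 4.1, (17) and (21) now yield

$$\mu\le\delta^2\Delta\le2\theta^2v\phi D\le4\theta^2D\le1024\,\ell D^3/\beta^4 .$$

Since $\ell\ge1$, we again obtain $D\ge D_0$. ∎

## 5. A lower complexity bound

This section shows that both exponents in (2) are optimal.

Fix a set $I$ of $\lceil36\beta^2n\rceil$ coordinates and put $p:=|I|/n$. Let $\mathbf e$ be the indicator vector of $I$, normalized to unit length. Define

$$\mathcal C:=\{x:x_j\ge0\ \text{for all } j\in I\},\qquad X=Y:=\{x\in\mathcal C:\|x\|\le1,\ \langle\mathbf e,x\rangle\ge\beta\},\qquad\Phi:=0. \tag{22}$$

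Conditions A.1 and A.2 hold for this problem.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Assume A.3, $0<\varepsilon\le\beta^2\le c$ and $n\ge C\varepsilon^{-5}$. Then every adaptive randomized method that makes at most $c\,\beta^{-4/3}\varepsilon^{-1/3}$ queries finds an $\varepsilon$-saddle-point of (22) with probability at most $1/n$.*

By Gram–Schmidt, any such method can be simulated by a probing sequence, with its random seed in $\mathcal F_0$. One extra round puts its output $(\hat x,\hat y)$ in the ranges of $Q_1$ and $Q_2$. We may therefore assume that

$$K\le2c\,\beta^{-4/3}\varepsilon^{-1/3}\le1/\varepsilon,\qquad\sqrt K\eta\le\varepsilon,\qquad36\beta^2\le p\le37\beta^2. \tag{23}$$

Write $h^+$ for the projection of $h$ onto $\mathcal C$, and $h^-:=h-h^+$ for its projection onto the polar cone. Put $\kappa:=1-p/2$.

For a unit vector $b\in\mathbb R^K$, let $b_{\ge t}$ be $b$ with its first $t-1$ entries set to zero. With a triple $(i,b,t)$ we associate

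$$h:=G_ib,\qquad\tilde h:=G_ib_{\ge t},\qquad d:=\|b_{\ge t}\|^2,\qquad\psi:=\tfrac12\big(h^+-(h-2\tilde h)^+\big).$$

Define $\zeta_j:=\max\{|\tilde h_j|-|h_j|/2,\,0\}$ for $j\in I$, and $\zeta_j:=0$ otherwise. Outside $I$ we have $\psi_j=\tilde h_j$. Considering the two signs of $h_j$ gives

$$|\psi_j|\le h_j^+/2+\zeta_j,\qquad|\tilde h_j-\psi_j|\le|h_j^-|/2+\zeta_j\qquad(j\in I). \tag{24}$$

**Lemma 5.2.** *W.h.p., the following statements hold for all triples $(i,b,t)$:*

*(a) $\|h^+\|^2=\kappa+O(\varepsilon)$, $\ \langle\mathbf e,h^+\rangle=\sqrt{p/(2\pi)}+O(\varepsilon)$ and $\langle h^+,\tilde h\rangle=\kappa d+O(\varepsilon)$;*

*(b) $2\langle h^+,\psi\rangle-\|\psi\|^2\ge\kappa d-C(pd^{3/2}+\varepsilon)$ and $\|\zeta\|^2\le C(pd^{3/2}+\varepsilon)$;*

*(c) $\|\Pi_i^t\psi\|=O(\varepsilon)$.*

*Proof.* By Lemma 2.4, it suffices to check (a) and (b) in expectation for fixed $b$. Part (a) follows by direct computation, using $\mathbb E[\tilde h\mid h]=dh$.

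The vectors $\bar h:=h-\tilde h$ and $\tilde h$ are independent. The symmetry $\tilde h\mapsto-\tilde h$ with $\bar h$ fixed gives $\mathbb E\langle h^+,\psi\rangle=\mathbb E\|\psi\|^2$ and $\mathbb E\langle\psi,\tilde h\rangle=\kappa d$. Hence

$$\mathbb E\big[2\langle h^+,\psi\rangle-\|\psi\|^2\big]=\kappa d-\mathbb E\langle\psi,\tilde h-\psi\rangle .$$

Both $\psi_j(\tilde h_j-\psi_j)$ and $\zeta_j^2$ are at most $\tilde h_j^2$. They vanish unless $j\in I$ and $|\bar h_j|\le3|\tilde h_j|$. Moreover,

$$\mathbb E\big[\tilde h_j^2\,\mathbf 1\{|\bar h_j|\le3|\tilde h_j|\}\big]\le Cd^{3/2}/n .$$

This is immediate if $d\ge1/2$, and otherwise follows because $\sqrt n\,\bar h_j$ has a bounded density. Part (b) follows.

For (c), fix $b$ and $r\le t$, and condition on $\mathcal F_{t-1}$. Then $\langle q_i^r,\psi\rangle$ is an odd 1-Lipschitz function of the centred Gaussian vector $\tilde h$. It is therefore $O(\eta)$ except with probability $(3n)^{-K}n^{-4}$. Take a union bound over $i,r,t$ and a $(1/n)$-net of vectors $b$, and extend to all $b$ using $\|G_i\|\le3$. This gives $\|\Pi_i^t\psi\|=O(\sqrt K\eta)$. ∎

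*Proof of Theorem 5.1.* Assume the events of Lemmas 2.3(b) and 5.2, together with $\|G_i\|\le3$. Suppose that $\operatorname{gap}(\hat x,\hat y)\le\varepsilon$. We derive a contradiction for small $c$.

*Structure of the output.* Let $x:=\hat x/\|\hat x\|$ and $a:=Q_1^Tx$. Write $G_1^Tx=\nu b$ with $\nu\ge0$ and $\|b\|=1$. Put $g:=G_2a$, $h:=G_1b$ and $y:=Q_2b$. By Lemma 2.3(b) and $x\in\mathcal C$,

$$Ax=g-\nu y+O(\varepsilon),\qquad\nu=\langle x,h\rangle\le\|h^+\|.$$

By Lemma 5.2(a), the vector $y^0:=g^+/\|g^+\|$ satisfies $\langle\mathbf e,y^0\rangle\ge2\beta$ and

$$\langle Ax,y^0\rangle\ge\|g^+\|-\nu-C\varepsilon\ge-C\varepsilon .$$

The same argument for the other player gives $\max_{x'\in X}\langle-A^T\hat y,x'\rangle\ge-C\varepsilon$. The bound on the gap thus implies

$$\max_{y'\in Y}\langle Ax,y'\rangle\le C\varepsilon',\qquad\text{where }\varepsilon':=\varepsilon/\|\hat x\|\le\beta .$$

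For every $y^1\in\mathcal C$ with $\|y^1\|\le1$, the point $(y^0+y^1)/2$ lies in $Y$. Hence $\|(Ax)^+\|\le C\varepsilon'$. With $w:=(Ax)^-$, we obtain $\nu y=g-w+O(\varepsilon')$.

Put $u:=\nu x$. Expanding the squares gives

$$\|u-h^+\|^2+2\langle u,-h^-\rangle=\|h^+\|^2-\nu^2, \tag{25}$$

$$\|w-g^-\|^2+2\langle-w,g^+\rangle=\nu^2-\|g^+\|^2+O(\varepsilon'). \tag{26}$$

The four terms on the left are nonnegative and their sum is $O(\varepsilon')$. So each is $O(\varepsilon')$, and $\nu^2=\kappa+O(\varepsilon')\ge1/4$. Consequently,

$$\frac\beta{\|\hat x\|}\le\langle\mathbf e,x\rangle\le2\langle\mathbf e,u\rangle\le C\beta+C\sqrt{\varepsilon'}\le\frac{C\beta}{\sqrt{\|\hat x\|}}.$$

Thus $\|\hat x\|\ge1/C$, and $\varepsilon'=O(\varepsilon)$.

*Progress in one round.* Take $\tilde h,d,\psi,\zeta$ from the triple $(1,b,t)$. By Lemma 5.2(c),

$$\nu^2\|a_{\ge t+1}\|^2=\|u-\Pi_1^tu\|^2\ge2\langle u,\psi\rangle-\|\psi\|^2-C\varepsilon .$$

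Since $\langle u,\tilde h\rangle=\nu^2d$, Lemma 5.2(a) gives $\langle u-h^+,\tilde h\rangle=O(\varepsilon)$. By (24), (25) and Lemma 5.2(b),

$$|\langle u-h^+,\tilde h-\psi\rangle|\le\tfrac12\langle u,-h^-\rangle+\|u-h^+\|\,\|\zeta\|\le C(pd^{3/2}+\varepsilon).$$

We may therefore replace $\langle u,\psi\rangle$ by $\langle h^+,\psi\rangle$ and apply Lemma 5.2(b). This gives

$$\|a_{\ge t+1}\|^2\ge\|b_{\ge t}\|^2-C\big(p\|b_{\ge t}\|^3+\varepsilon\big). \tag{27}$$

Next take $d,\psi,\zeta$ from the triple $(2,a,t)$. In the same way,

$$\nu^2\|b_{\ge t+1}\|^2\ge2\langle\nu y,\psi\rangle-\|\psi\|^2-C\varepsilon .$$

Here $\nu y-g^+=g^--w+O(\varepsilon)$, and $g^--w$ is supported on $I$. By (24) and (26),

$$|\langle g^--w,\psi\rangle|\le\tfrac12\langle-w,g^+\rangle+\|w-g^-\|\,\|\zeta\|\le C(pd^{3/2}+\varepsilon).$$

Hence (27) also holds with $a$ and $b$ exchanged.

*Counting rounds.* The numbers $\Theta_t:=\|a_{\ge t}\|^2+\|b_{\ge t}\|^2$ satisfy

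$$\Theta_1=2,\qquad\Theta_{K+1}=0,\qquad\Theta_{t+1}\ge\Theta_t-C_0(p\Theta_t^{3/2}+\varepsilon),$$

where $C_0$ does not depend on $c$. Take $c$ so small that $\sqrt2\,C_0p\le1/2$.

Let $\Theta_*:=(\varepsilon/p)^{2/3}\le1$, and let $t$ be the last index with $\Theta_t\ge\Theta_*$. Then $\Theta_{t+1}\ge\Theta_*/2-C_0\varepsilon$, and each later decrease is at most $2C_0\varepsilon$. Thus

$$K\ge\frac{\Theta_*}{4C_0\varepsilon}=\frac{p^{-2/3}\varepsilon^{-1/3}}{4C_0}.$$

For small $c$, this contradicts (23). ∎

## 6. Concluding remarks

For $\varepsilon\le\beta^2\le c$ and $n\ge C\varepsilon^{-10}$, Theorems 4.4 and 5.1 determine the query complexity of the class A.1–A.3 up to a factor $\log^{3/2}(1/\varepsilon)$. The lower bound already holds with $\Phi=0$. Nonsmoothness of $\Phi$ and non-bilinear interaction between the players therefore raise the worst case over this class by at most that factor.

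The upper bound has three limitations. First, its proof needs Gaussian entries and high dimension, and we have not tried to minimize the exponent 10. Second, it counts queries and exact resolvents. A resolvent is a regularized subproblem of the kind treated by the inner scheme of [14], but we do not bound the total number of gradient evaluations of $\Phi$, nor the cost of solving (10). Third, the sets are measured in the Euclidean norm. The theorem applies, after scaling, to the part of the simplex with $\|x\|\le C/\sqrt n$, but it gives no information for the whole simplex. An analogue for general Bregman distances remains open.

## Appendix

This appendix proves the two lemmas of Section 2.2.

*Proof of Lemma 2.3.* (a) We claim that, given $\mathcal F_{t-1}$, the block $(I-\Pi_2^{t-1})A(I-\Pi_1^{t-1})$ has independent $N(0,1/n)$ entries in orthonormal bases of the two complementary subspaces. This holds for $t=1$.

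Assume the claim for $t$, and choose the bases to start with $q_2^t$ and $q_1^t$. The new information in round $t$ is the first column and the rest of the first row of this block. These are independent of each other and of the remaining entries, which proves the claim for $t+1$.

The auxiliary vectors $\gamma_i^t$ supply the missing coordinates of $g_2^t$ and $g_1^t$. Given $\mathcal F_{t-1}$, these two vectors are therefore independent with law $\Gamma$. Since they are $\mathcal F_t$-measurable, (a) follows.

(b) By definition, $\langle Aq_1^r,q_2^t\rangle$ equals $\langle g_2^r,q_2^t\rangle$ if $r\le t$, and equals $-\langle g_1^t,q_1^r\rangle$ if $r>t$. Hence

$$B_1q_2^t-g_1^t+Q_1G_2^Tq_2^t=-\sum_{r\le t}\langle q_1^r,g_1^t\rangle q_1^r+\sum_{r>t}\langle q_2^t,g_2^r\rangle q_1^r,$$

$$B_2q_1^t-g_2^t+Q_2G_1^Tq_1^t=-\sum_{r<t}\langle q_2^r,g_2^t\rangle q_2^r+\sum_{r\ge t}\langle q_1^t,g_1^r\rangle q_2^r .$$

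By (a), every coefficient on the right has law $N(0,1/n)$. W.h.p., all of them are $O(\sqrt{\log n/n})$. Each of the two $K\times K$ coefficient matrices then has Frobenius norm $O(\sqrt K\eta)$. ∎

*Proof of Lemma 2.4.* Since $G$ has at most $n$ columns, the bound $\|G\|\le3$ fails with probability at most $e^{-n/2}$.

For fixed $b$, the function $\|f_b\|$ is $\sqrt8L$-Lipschitz in $G$ with respect to the Frobenius norm. It therefore deviates from its mean by more than $r$ with probability at most $2\exp(-nr^2/(16L^2))$. By the Poincaré inequality, its mean and its root mean square differ by at most $\sqrt{8/n}\,L$.

Take $r=CL\eta$ and a union bound over a product of $(1/n)$-nets, which has at most $(3n)^{48K}$ points. When $\|G\|\le3$, both $\|f_b\|$ and its root mean square are $CL$-Lipschitz in $b$. The estimate thus extends to all $b$.

The statement about inner products follows by applying this estimate to $f+f'$ and $f-f'$ and using the polarization identity. ∎
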